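# Minimax Multiply Robust Off-policy Evaluation and Learning under Truncation by Death

Claude

*Autonomous unpublished manuscript*

## Abstract

When an outcome exists only for survivors, a policy can be judged by its value among always-survivors. Chu, Yang and Lu (2023) showed that this value can be estimated efficiently if every two of three nuisance errors have product $o_p(n^{-1/2})$. We determine how far this requirement can be weakened on the Hölder scale. Suppose that the probability of being treated and uncensored, the survival probability, and the outcome regression have smoothness $\alpha$, $\beta$ and $s$ in $d$ covariates. We allow any covariate distribution and any small value of the survival probability. Up to logarithmic factors, the minimax risk is $n^{-\min\{1/2,\kappa\}}$, where
$$\kappa=\min\Big\{\frac{\alpha+\beta}{d},\ \frac{\alpha+s}{d},\ \frac{\beta+s}{\beta+d}\Big\}.$$
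One estimator attains this rate without knowing the three exponents. If they are positive and $\kappa>1/2$, it is efficient uniformly over a policy class. With equal exponents, the threshold for efficiency falls from $d/2$ to $d/3$. It cannot be lowered to the familiar $d/4$, even in a randomized trial with a known covariate distribution.

## 1. Introduction

Off-policy evaluation (OPE) uses recorded decisions to estimate how a new treatment policy would perform, and off-policy learning (OPL) uses such estimates to choose a policy. In studies of severe illness, outcomes such as quality of life are undefined after death. Principal stratification (Frangakis & Rubin, 2002) responds by comparing treatments among the subjects who would survive under either one.

Chu et al. (2023) introduced the corresponding *survivor value function*. Their estimator, related to that of Jiang et al. (2022) for principal causal effects, combines models for treatment and censoring, for survival, and for the outcome. It is consistent when two of the three are correct (their Theorem 4.2). It is efficient under a Donsker condition and pairwise product-rate conditions (their Theorem 4.5). Later work has treated heterogeneous principal effects (Zhang et al., 2026) and policy learning under partial identification (Huang & Jiang, 2026; Park et al., 2026). To our knowledge, the weakest smoothness that permits efficient estimation has not been determined.

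For the average treatment effect, higher-order methods reduce the required smoothness from $d/2$ to $d/4$ (Robins et al., 2008, 2009). Truncation by death adds a difficulty. Some patients are almost certain to die, so the survival probabilities $p_0(x)$ and $p_1(x)$ can approach zero. Monotonicity keeps the weight $p_0/p_1$ below one, and the efficiency bound stays finite. However, this ratio can be much rougher than either probability. We show that this changes the minimax rate.

We make three contributions.

- We prove a minimax lower bound with the new exponent $(\beta+s)/(\beta+d)$. It holds in an uncensored randomized trial with uniform covariates.
- We construct an estimator that matches the lower bound up to logarithms, adapts to the smoothness, and is efficient above the resulting threshold. Its main ingredient is a bounded, nearly unbiased estimator of $p_0/p_1$ that needs no lower bound on $p_1$.
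- We obtain efficient inference for the optimal survivor value under the same smoothness conditions.

## 2. Preliminaries

### 2.1. Setup

We observe $n$ independent copies of $(X,A,C,(1-C)S,(1-C)SY)$. Here $X\in[0,1]^d$ has law $P_X$, $A$ is a binary treatment, $C$ indicates censoring, $S$ indicates survival, and $Y\in[0,1]$. For $a=0,1$, let $R_a=\mathbb I(A=a,C=0)$ and
$$e_a(x)=P(R_a=1\mid x),\qquad p_a(x)=P(S=1\mid R_a=1,x),\qquad \mu_a(x)=\mathbb E[Y\mid R_aS=1,x].$$
Thus $e_a$ is the product of the propensity score and the non-censoring probability.

A policy is a measurable map $\pi:[0,1]^d\to[0,1]$. In terms of potential outcomes, its survivor value is
$$V(\pi)=\mathbb E[Y(1)\pi(X)+Y(0)\{1-\pi(X)\}\mid S(0)=S(1)=1].$$
The policy class $\Pi$ is a pointwise measurable VC-subgraph class, for example a single policy or the linear rules. We write $\|\cdot\|_\Pi$ for the supremum of the absolute value over $\pi\in\Pi$.

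### 2.2. Problem Formulation

For $t>0$, let $\mathcal H^t$ contain the functions whose derivatives up to order $\lceil t\rceil-1$ are bounded by $L$, and whose derivatives of that order are $(t-\lceil t\rceil+1)$-Hölder with constant $L$. Let $\mathcal H^0$ contain all measurable $[0,1]$-valued functions.

**Assumption 2.1.** For a known $c\in(0,1/2]$ and $a=0,1$:

(i) $e_a(x)\ge c$;

(ii) $p_0(x)\le p_1(x)$ and $\bar p:=\mathbb E[p_0(X)]\ge c$;

(iii) $e_a\in\mathcal H^\alpha$, $p_a\in\mathcal H^\beta$, and $\mu_a$ has a $[0,1]$-valued version in $\mathcal H^s$.

Let $\mathcal M=\mathcal M(\alpha,\beta,s)$ be the set of such laws. It places no restriction on $P_X$ and no pointwise lower bound on $p_a$. A zero exponent leaves the corresponding function unmodeled. Our goal is the minimax risk of OPE over $\mathcal M$.

Throughout, $\kappa$ is as in the abstract, $\lambda=\lceil\log_2n\rceil$, and $n$ is sufficiently large. We write $\lesssim$ for an inequality up to a constant that does not depend on $n$ or $P\in\mathcal M$. The symbol $\lessapprox$ also allows a fixed power of $\lambda$.

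### 2.3. Existing Approaches

Three lines of work are closest to ours.

(i) *First-order estimators.* A function in $\mathcal H^t$ has minimax $L_2$ error $n^{-t/(2t+d)}$. With such fits, the product-rate condition of Chu et al. (2023) becomes
$$\min\{\alpha\beta,\ \alpha s,\ \beta s\}>d^2/4. \tag{1}$$
For other estimands, product rates have been relaxed through balancing, calibration and additional structure (Hirshberg & Wager, 2021; van der Laan et al., 2024; Bonvini et al., 2024; Gu et al., 2026).

(ii) *Higher-order and undersmoothed estimators.* For treatment effects under strict overlap, it suffices that two smoothness exponents sum to more than $d/2$ (Robins et al., 2008; Liu et al., 2017). The first two terms of $\kappa$ are the counterparts of this condition. We borrow the idea of undersmoothing different nuisance functions on separate folds from Newey & Robins (2018) and McClean et al. (2024).

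(iii) *Moment matching.* Our lower bound uses the method of Lepski et al. (1999) and Wu & Yang (2016), which Zeng et al. (2024) applied to treatment effects with discrete covariates. The scale $n^{-\beta/(\beta+d)}$ also arises in entropy estimation for densities that may vanish, studied for $\beta\le2$ by Han et al. (2020).

## 3. Identification, EIF, and Minimax Lower Bound

We adopt Assumptions 3.1–3.4 of Chu et al. (2023): ignorable treatment, ignorable censoring, monotonicity $S(1)\ge S(0)$, and principal ignorability. Their equation (9) gives
$$V(\pi)=\mathbb E\big[p_0\{\pi\mu_1+(1-\pi)\mu_0\}\big]/\bar p. \tag{2}$$
Covariate values with $p_0(x)=0$ contain no always-survivors and do not contribute.

Let $w_a=1/e_a$, $\rho_0=1$ and $\rho_1=p_0/p_1$, with $0/0=0$. Define
$$\psi=p_0+w_0R_0(S-p_0),\qquad \phi_a=\mu_a\psi+w_a\rho_aR_aS(Y-\mu_a),\qquad \phi_\pi=\pi\phi_1+(1-\pi)\phi_0. \tag{3}$$
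After rearrangement, the efficient influence function (EIF) and efficiency bound in their Theorem 3.7 are
$$\nu_\pi=\{\phi_\pi-V(\pi)\psi\}/\bar p,\qquad \Upsilon(\pi)=\mathbb E[\nu_\pi^2].$$
The EIF is uniformly bounded over $\mathcal M$. Nevertheless, root-$n$ estimation can be impossible.

**Theorem 3.1.** *Let $\alpha,\beta,s\ge0$ and $c\le1/8$, and let $L$ exceed a constant depending on $(d,\alpha,\beta,s)$. For the policy $\pi\equiv1$,*
$$\inf_{\widetilde V}\sup_{P\in\mathcal M}\mathbb E|\widetilde V-V(1)|\gtrsim n^{-1/2}+\lambda^{-2}n^{-\kappa}.$$
*On the submodel with uniform $X$, no censoring and $e_0=e_1=1/2$, the same bound holds with $(\beta+s)/(\beta+d)$ in place of $\kappa$. Both statements remain true if $p_a(x)>0$ is required at every $x$.*

## 4. Minimax Multiply Robust OPE

We keep the score (3) and fit its four ingredients $p_0$, $\mu_a$, $w_a$ and $\rho_1$ on separate folds. Each fit is designed to have very small bias, while its variance decreases only slowly.

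**Cells and blocks.** Append an independent uniform variable on $[0,1]$ to each $X_i$. We continue to write $x$ and $P_X$ for the augmented covariate and its law. For $0\le j\le\lambda$, the *cells* of depth $j$ are the dyadic cubes of side $2^{-j}$ in the original coordinates. For $\lambda<j\le2\lambda$, they are obtained by repeatedly halving the added coordinate. Each cell has at most $2^d$ children, and cells of depth $2\lambda$ have probability at most $1/n$.

Put $n_0=n/\lambda$ and reserve $\lceil5n_0\rceil$ observations for training. From them draw disjoint *blocks* with independent Poisson sizes. The blocks form four folds, each of expected size $n_0$. If the reserve runs out, which has exponentially small probability, set all fits to zero.

**Spanning.** Fix an integer $k\ge\max\{\alpha,\beta,s\}$. Let $b(x)\in\mathbb R^r$ list the monomials of degree at most $k$ in the original coordinates. A set of points $\{X_i\}$ *spans* $x$ if there are weights with
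$$b(x)=\sum_i\omega_ib(X_i),\qquad \sum_i|\omega_i|\le r. \tag{4}$$
We always use the solution of least Euclidean norm.

**Step 1: regressions.** Consider a binary flag $F$ and a response $Z\in[0,1]$. For each block and each $x$, find the deepest cell containing $x$ in which the block's points with $F=1$ span $x$. The block outputs $\sum_i\omega_iZ_i$, or zero if there is no such cell. The *smoother* is the average output of $\lambda^8$ blocks of equal expected size.

Obtain $\widehat p_0$ from the first fold with $(F,Z)=(R_0,S)$. Obtain $\widehat\mu_a$ from the second with $(F,Z)=(R_aS,Y)$.

**Step 2: inverse probabilities.** Dividing by a noisy estimate creates bias, so we divide by iteration. Let $J=\lambda^2$ and $M=1+\max\{2/c,512r\}$. Given inputs $(y_i,z_i)_{i\le J}$, set $\theta_0=0$ and
$$\theta_i=\operatorname{clip}_{[-M,M]}(\theta_{i-1}+y_i-\theta_{i-1}z_i). \tag{5}$$
Split the third fold into $J$ parts of equal expected size. On part $i$, compute the smoother $\widehat e_a^{(i)}$ with $(F,Z)=(1,R_a)$. Let $\widehat w_a(x)$ be $\theta_J$ for the inputs $(1/2,\widehat e_a^{(i)}(x)/2)$.

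**Step 3: the survival ratio.** If $p_1(x)$ is near a small level $v$, neighbors with much larger survival probabilities would contribute too much noise. We therefore search for a polynomial sublevel set that excludes them.

For each $v\in\{1,2^{-1},\dots,2^{1-\lambda}\}$, form groups $0,1,\dots,J$ from the fourth fold. Each group has $\lambda^8/v$ blocks of expected size
$$m_v=\frac{n_0v}{\lambda^9(J+1)}.$$
A *candidate* at $x$ is a triple $(Q,q,v)$. Here $Q$ is a cell containing $x$, and $q$ is a polynomial of degree at most $k$ with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. Its region is $G=Q\cap\{q\le2v\}$.

A block of level $v$ *succeeds* if, for both $a=0$ and $a=1$, its points in $G$ with $R_a=1$ span $x$. With the corresponding weights $\omega_{a,i}$, it outputs
$$Z_a=\sum_i\omega_{a,i}S_i,\qquad T=\sum_{a,i}|\omega_{a,i}|S_i.$$
Otherwise it outputs $Z_0=Z_1=T=0$. A superscript $(i)$ denotes the average over group $i$.

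Accept a candidate if $T^{(0)}\le8rv$ and $Z_1^{(0)}\ge v/16$. Select an accepted candidate with the deepest cell, breaking ties in a fixed order. Let $\widehat\rho_1(x)$ be $\theta_J$ for the inputs $(Z_0^{(i)},Z_1^{(i)})/(16rv)$, $1\le i\le J$. Set $\widehat\rho_1(x)=0$ if nothing is accepted, and put $\widehat\rho_0=1$.

**Step 4: the value.** Substitute the fits into (3). Let $\mathbb P_{\rm ev}$ average over the unreserved observations, and let $\widehat D=\max\{\mathbb P_{\rm ev}\widehat\psi,c/2\}$. Define
$$\widehat V(\pi)=\frac{\mathbb P_{\rm ev}\widehat\phi_\pi}{\widehat D},\qquad \widehat\Upsilon(\pi)=\frac{\mathbb P_{\rm ev}\{\widehat\phi_\pi-\widehat V(\pi)\widehat\psi\}^2}{\widehat D^2}.$$
The only inputs besides the data are $c$ and $k$.

**Theorem 4.1.** *(i) For all $\alpha,\beta,s\in[0,k]$,*
$$\sup_{P\in\mathcal M}\mathbb E\|\widehat V-V\|_\Pi\lessapprox n^{-1/2}+n^{-\kappa}.$$
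*(ii) Suppose also that $\alpha,\beta,s>0$ and $\kappa>1/2$, that is,*
$$\alpha+\beta>d/2,\qquad \alpha+s>d/2,\qquad \beta+2s>d. \tag{6}$$
*Then, uniformly over $P\in\mathcal M$,*
$$\|\widehat V(\pi)-V(\pi)-\mathbb P_n\nu_\pi\|_\Pi=o_p(n^{-1/2}),\qquad \|\widehat\Upsilon-\Upsilon\|_\Pi=o_p(1),$$
*where $\mathbb P_n$ is the full-sample average. In particular, $\widehat V(\pi)$ is asymptotically normal and achieves the bound $\Upsilon(\pi)$.*

*Remark* 4.2. Condition (1) implies $\alpha+\beta>d$, $\alpha+s>d$ and $\beta+2s>\sqrt2\,d$, so (6) is strictly weaker. If any inequality in (6) is strictly reversed, Theorem 3.1 rules out uniform root-$n$ estimation. When $\alpha=\beta=s=t<d/3$, the minimax rate is $n^{-2t/(t+d)}$ up to logarithms.

*Remark* 4.3. We have $\kappa>0$ exactly when at least two exponents are positive. Thus the two-out-of-three pattern of Chu et al. (2023) is necessary and sufficient for uniform consistency on this scale. The estimator is moreover efficient in each row below, without being told which row applies.

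| Smooth pair | Remaining function |
|---|---|
| $\beta\ge d/2,\ s\ge d/2$ | any $\alpha>0$ |
| $\alpha\ge d/2,\ s\ge d/2$ | any $\beta>0$ |
| $\alpha\ge d/2,\ \beta\ge d$ | any $s>0$ |

If the remaining function is merely measurable, the error is still $n^{-1/2}$ up to logarithms. The requirement $\beta\ge d$ in the last row cannot be reduced. Hence a known propensity score and a correct Donsker survival model, with $d/2<\beta<d$, do not suffice for root-$n$ estimation.

The next result shows that small survival probabilities are the cause of the third exponent.

**Proposition 4.4.** *On the submodel where $p_1(x)\ge c$ for all $x$, Theorem 4.1 holds for the same estimator with $(\beta+s)/d$ as the third term of $\kappa$. With equal exponents, it is then efficient for $t>d/4$.*

## 5. From Minimax OPE to OPL

Let $\widehat\pi\in\Pi$ satisfy $\widehat V(\widehat\pi)\ge\sup_\Pi\widehat V-1/n$. Its regret is at most $2\|\widehat V-V\|_\Pi+1/n$, so Theorem 4.1(i) bounds the expected regret. For inference we require a well-separated optimum.

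**Assumption 5.1.** Some $\pi^*\in\Pi$ maximizes $V$. For every sequence in $\Pi$ with $V(\pi_m)\to V(\pi^*)$, we have $\mathbb E[p_0(\pi_m-\pi^*)^2]\to0$.

**Theorem 5.2.** *Under the conditions of Theorem 4.1(ii), at every $P\in\mathcal M$ satisfying Assumption 5.1,*
$$V(\pi^*)-V(\widehat\pi)=o_p(n^{-1/2}),\qquad \sqrt n\{\widehat V(\widehat\pi)-V(\pi^*)\}\xrightarrow{d}\mathcal N(0,\Upsilon(\pi^*)).$$

The second statement is the conclusion of Theorem 5.3 of Chu et al. (2023), now obtained under (6).

## 6. Conclusion and Future Direction

We determined the minimax exponent for the survivor value function for all Hölder smoothness levels. One estimator attains it adaptively and is efficient above the root-$n$ threshold when all exponents are positive. The rate reflects a feature of truncation by death: the outcome is observed least often where the survival ratio is least regular.

The exact logarithmic factors remain open, as does efficiency when $\kappa=1/2$ or an exponent is zero. Our improvement uses smoothness, whereas the product-rate theorem applies to arbitrary learners. The construction also has large constants and logarithmic factors, and we have not evaluated it numerically. A practical version is a natural next step.

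## References

Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.

Bonvini, M., Kennedy, E. H., Dukes, O., and Balakrishnan, S. Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525, 2024.

Chu, J., Yang, S., and Lu, W. Multiply robust off-policy evaluation and learning under truncation by death. *ICML*, PMLR 202, 2023.

Frangakis, C. E. and Rubin, D. B. Principal stratification in causal inference. *Biometrics*, 58, 2002.

Gu, Y., Yin, Q., Cai, T., and Fan, J. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

Han, Y., Jiao, J., Weissman, T., and Wu, Y. Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.*, 48, 2020.

Hirshberg, D. A. and Wager, S. Augmented minimax linear estimation. *Ann. Statist.*, 49, 2021.

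Huang, Z. and Jiang, Z. Policy evaluation and learning with partially identified utility under truncation by death. arXiv:2609.38783, 2026.

Jiang, Z., Yang, S., and Ding, P. Multiply robust estimation of causal effects under principal ignorability. *JRSS B*, 84, 2022.

Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 113, 1999.

Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577, 2017.

Luedtke, A. and Chambaz, A. Performance guarantees for policy learning. *Ann. Inst. H. Poincaré Probab. Statist.*, 56, 2020.

McClean, A., Balakrishnan, S., Kennedy, E. H., and Wasserman, L. Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175, 2024.

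Newey, W. K. and Robins, J. M. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

Park, S., Lu, W., and Yang, S. Sharp sensitivity bounds and maximin policy learning under violations of principal ignorability. arXiv:2611.33585, 2026.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. Semiparametric minimax rates. *Electron. J. Statist.*, 3, 2009.

van der Laan, L., Luedtke, A., and Carone, M. Doubly robust inference via calibration. arXiv:2411.02771, 2024.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 62, 2016.

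Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

Zhang, R., Doss, C. R., and Huling, J. D. Estimation of heterogeneous principal effects under principal ignorability. arXiv:2603.08963, 2026.

## A. Technical Proofs

For a signed measure, $\|\cdot\|$ denotes the total variation norm. For a function, $\|\cdot\|_\Gamma$ denotes the $L_2(\Gamma)$ norm.

### A.1. Proof of Theorem 3.1

All laws below have binary $Y$, no censoring and $\mu_0=1/2$. They satisfy the identification assumptions if, given $X$, we draw $A$, a monotone pair $(S(0),S(1))$ and the outcomes independently.

The bound $n^{-1/2}$ follows from Le Cam's two-point method. Take uniform $X$ and $e_a=p_a=1/2$, and compare $\mu_1=1/2$ with $\mu_1=1/2+n^{-1/2}/4$. It therefore suffices to prove each remaining bound up to an additive error $O(n^{-1/2})$.

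**Step 1: two priors.** The Chebyshev polynomial $T_\lambda$ has modulus one at $\lambda+1$ points $y_j\in[-1,1]$. Put $t_j=1+\lambda^{-2}-y_j\in[\lambda^{-2},3]$. Let $c_j$ be the Lagrange weights satisfying $\sum_jc_jf(t_j)=f(0)$ for all polynomials of degree at most $\lambda$. Their signs alternate with those of $T_\lambda(y_j)$, so
$$\sum_j|c_j|=T_\lambda(1+\lambda^{-2})\le\cosh\sqrt2<3.$$
Let $(u,\zeta)=(t_j,\operatorname{sign}c_j)$ with probability proportional to $|c_j|/t_j$. Then
$$\mathbb E[\zeta u^l]=0\quad(2\le l\le\lambda+1),\qquad \mathbb E[\zeta u]=\frac{\mathbb E u}{\sum_j|c_j|}\ge\frac1{3\lambda^2}. \tag{7}$$
Let $\sigma$ be an independent uniform sign. Under prior $\pm$, set $\tau=\pm\zeta\sigma$.

**Step 2: a testing bound.** Take $N\le n$ disjoint cubes, with independent copies $(u_i,\sigma_i,\tau_i)$. Consider a Poisson process of observations with intensity
$$\Lambda=\Lambda_0+\sum_{i=1}^Nu_i\Lambda_{i,\sigma_i,\tau_i}.$$
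Suppose that $\Lambda_0$ is fixed and positive, $\|\Lambda\|\ge2n$, and $\Lambda/\|\Lambda\|\in\mathcal M$. Suppose also that the signed measure $\Lambda_{i,\sigma,\tau}$ is supported on observations with $X$ in cube $i$, and that
$$\|\Lambda_{i,\sigma,\tau}\|\lesssim1,\qquad \sum_{\sigma,\tau}\sigma\tau\Lambda_{i,\sigma,\tau}=0. \tag{8}$$

Finite signed measures on point configurations form a commutative Banach algebra under superposition, written $*$. A Poisson law of intensity $H$ equals $\exp_*\{H-H(\text{all})\delta_\varnothing\}$, where $H$ is viewed as a measure on one-point configurations.

Put $H_{\sigma\tau}=\Lambda_{i,\sigma,\tau}-\Lambda_{i,\sigma,\tau}(\text{all})\delta_\varnothing$. On cube $i$, the difference between the two mixture laws is a probability measure convolved with
$$\sum_{l\ge0}\frac{\mathbb E[\zeta u^l]}{2\,l!}\sum_{\sigma,\tau}\sigma\tau H_{\sigma\tau}^{*l}.$$
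The term $l=0$ is zero, the term $l=1$ vanishes by (8), and the terms $2\le l\le\lambda+1$ vanish by (7). Both mixtures are products over the cubes and their complement. Their total variation distance is thus at most $n\sum_{l>\lambda+1}O(1)^l/l!=o(1)$.

In each family below, (2) takes the form $V(1)=\mathsf N/\mathsf D$, with
$$\mathsf N=\mathsf N_0+\sum_iu_i\mathsf n_{\sigma_i\tau_i},\qquad \mathsf D=\|\Lambda\|\bar p=\mathsf D_0+\sum_iu_i\mathsf d_{\sigma_i\tau_i}\asymp n,$$
and with bounded $\mathsf n,\mathsf d$. Put $V_\pm=\mathbb E_\pm\mathsf N/\mathbb E_\pm\mathsf D$. Both sums have variance $O(n)$, so $\mathbb E_\pm|V(1)-V_\pm|\lesssim n^{-1/2}$. By (7),
$$|V_+-V_-|=\frac{N\,\mathbb E[\zeta u]}{2\,\mathbb E_+\mathsf D}\,|I|\gtrsim\frac{N|I|}{n\lambda^2},\qquad I=\sum_{\sigma,\tau}\sigma\tau(\mathsf n_{\sigma\tau}-V_-\mathsf d_{\sigma\tau}). \tag{9}$$

Except with probability $e^{-n/4}$, the process supplies $n$ independent observations from $\Lambda/\|\Lambda\|$. Apply any $[0,1]$-valued estimator $\widetilde V$ to them. The total variation bound gives
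$$\mathbb E_+|\widetilde V-V_+|+\mathbb E_-|\widetilde V-V_-|\ge\{1-o(1)\}|V_+-V_-|.$$
Hence the minimax risk is at least $|V_+-V_-|/4-O(n^{-1/2})$.

**Step 3: three families.** Place $N\asymp h^{-d}$ disjoint cubes of side $h$ in $\{x_1\le1/4\}$, with centers $x^{(i)}$. Let $g_i$ be rescaled copies of a smooth $[0,1]$-valued bump, supported inside cube $i$, with $g_i(x^{(i)})=1$. Sums of the $h^tg_i$ with bounded coefficients have bounded Hölder norm of order $t$. Fix a smooth $[0,1]$-valued $\chi$ equal to one on $\{x_1\le1/4\}$ and zero on $\{x_1\ge1/2\}$. Put $\epsilon=1/8$.

(a) Let $h=n^{-1/(\beta+d)}$ and $e_a=1/2$, and give $X$ intensity $2n\,dx$. Set
$$p_1=\frac{1-\chi}2+\epsilon h^\beta\sum_iu_ig_i,\qquad p_0=\frac{1-\chi}2+\epsilon h^\beta\sum_iu_i\mathbb I(\sigma_i=1)g_i,\qquad \mu_1=\frac\chi2+\epsilon h^s\sum_i\tau_ig_i.$$
On the cubes, $\Lambda_0$ is the intensity under which everyone dies. The treated part of $\Lambda_{i,\sigma,\tau}$ depends only on $\tau$, and its control part only on $\sigma$. Its norm is $O(nh^{\beta+d})=O(1)$, so (8) holds.

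Here $\mathsf d$ depends only on $\sigma$, and $I=4n\epsilon^2h^{\beta+s}\int g_i^2\asymp h^s$. Thus (9) gives the bound $\lambda^{-2}n^{-(\beta+s)/(\beta+d)}$.

(b) Let $h=n^{-1/d}$, $p_0=p_1=1/2$, and $\mu_1$ be as in (a). Set
$$e_1=1-e_0=\tfrac12+\epsilon h^\alpha\sum_i\sigma_ig_i.$$
Give $X$ atoms of intensity $u_i/e_1(x^{(i)})$ at $x^{(i)}$ and $12n$ at $(1,\dots,1)$. Again the treated part depends only on $\tau$ and the control part only on $\sigma$, so (8) holds. The coefficient $\mathsf d$ depends only on $\sigma$, and
$$\mathsf n_{\sigma\tau}=\frac{1/2+\tau\epsilon h^s}{1+2\sigma\epsilon h^\alpha}.$$
Hence $|I|\asymp h^{\alpha+s}$, which gives $\lambda^{-2}n^{-(\alpha+s)/d}$.

(c) Keep $h$, $e_a$ and the corner atom from (b). Give $x^{(i)}$ intensity $u_i/e_0(x^{(i)})$, and set
$$p_1=\tfrac12,\qquad p_0=\tfrac14+\epsilon h^\beta\sum_i\tau_ig_i,\qquad \mu_1=\chi/2.$$
Now the control part depends only on $\tau$ and the treated part only on $\sigma$. We have $\mathsf n=\mathsf d/2$ and
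$$\mathsf d_{\sigma\tau}=\frac{1/4+\tau\epsilon h^\beta}{1/2-\sigma\epsilon h^\alpha}\le1.$$
Since $\mathsf N_0=0$ and $\mathsf D_0=3n$, it follows that $V_-\le1/4$. Hence $|I|\asymp h^{\alpha+\beta}$, which gives $\lambda^{-2}n^{-(\alpha+\beta)/d}$.

Finally, only family (a) has zero survival probabilities. Adding $n^{-2}$ to both $p_a$ changes the law of the sample by $O(1/n)$ in total variation and the value by $O(n^{-2})$. This proves the last assertion. □

### A.2. Proof of Theorem 4.1

All fits are bounded, so we may ignore exhaustion of the reserve. The blocks are then independent Poisson processes, and their restrictions to disjoint cells are independent. We may also enlarge $\Pi$ to contain $1$ and every $1-\pi$.

We say that a statement about $x$ holds *with high probability* (w.h.p.) if its failure probability is smaller than every power of $1/n$, uniformly in $x$ and $P$. Every random function below is bounded by a fixed power of $n$. By Fubini's theorem, these failures are negligible in expected integrals.

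We first prove six lemmas.

**Lemma A.1.** *For independent random finite signed measures $H_i$,*
$$\mathbb E\Big\|\sum_i\Big(\int\pi\,dH_i-\mathbb E\int\pi\,dH_i\Big)\Big\|_\Pi\lesssim\Big(\sum_i\mathbb E\|H_i\|^2\Big)^{1/2}.$$

*Proof.* Symmetrize and condition on the $H_i$. The resulting Rademacher process has squared metric
$$\sum_i\Big\{\int(\pi-\pi')\,dH_i\Big\}^2\le\int(\pi-\pi')^2\,dH,\qquad H=\sum_i\|H_i\|\,|H_i|.$$
The mass of $H$ is $\sum_i\|H_i\|^2$. The $L_2$ covering numbers of $\Pi$ are polynomial in the inverse radius, uniformly over probability measures. Dudley's entropy bound and Jensen's inequality finish the proof (van der Vaart & Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8). □

**Lemma A.2.** *Let $\Gamma(dx)=P(F=1\mid x)P_X(dx)$. For a block of expected size $m$ and a fixed measurable set $G$,*
$$\int_GP(\text{the flagged points in }G\text{ do not span }x)\,\Gamma(dx)\le r/m.$$

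*Proof.* Among finitely many vectors $b(X_i)$, choose a basis of their linear span with maximal volume. By Cramer's rule, every other vector has coefficients in $[-1,1]$ in this basis. This is the barycentric spanner of Awerbuch & Kleinberg (2008). Thus at most $r$ points fail to be spanned by the others.

Mecke's equation states that $\mathbb E\sum_{x\in\Xi}f(x,\Xi-\delta_x)=\int\mathbb Ef(x,\Xi)\,H(dx)$ for a Poisson process $\Xi$ of intensity $H$ and $f\ge0$ (Last & Penrose, 2017, Chapter 4). It identifies the expected number of such points with $m$ times the stated integral. □

Call a deterministic function $\ell$ with values in $(0,1]$ a *radius for $\Gamma$* if $\Gamma(\ell>h)\lessapprox h^{-d}/n$ for all $h\in(0,1]$. The maximum of two radii is a radius. A radius for $\Gamma$ is also a radius for any $\Gamma'\lesssim\Gamma$.

**Lemma A.3.** *If $\ell$ is a radius for $\Gamma$ and $\|\Gamma\|\lessapprox\gamma$, where $\gamma\in[1/n,1]$, then for fixed $t\ge0$,*
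$$\int\ell^t\,d\Gamma\lessapprox\gamma(n\gamma)^{-t/d}+1/n.$$

*Proof.* Put $h_0=(n\gamma)^{-1/d}$. The set $\{\ell\le h_0\}$ contributes $\lessapprox\gamma h_0^t$. Each of the $O(\lambda)$ remaining dyadic shells $\{h<\ell\le2h\}$ contributes $\lessapprox h^{t-d}/n\le\gamma h_0^t+1/n$. □

**Lemma A.4.** *Suppose $f(x)=\mathbb E[Z\mid F=1,x]$ lies in $\mathcal H^t$ with $t\le k$. Let $\widehat f$ be the smoother with total expected sample size $n'\in[n/\lambda^3,n]$, and put $\bar f=\mathbb E\widehat f$. Let $\Gamma$ be as in Lemma A.2. Then:*

*(a) $|\widehat f|\le r$, and $|\widehat f-\bar f|\le\lambda^{-3}$ w.h.p.;*

*(b) $|\bar f-f|\lesssim\ell^t$ for a radius $\ell\ge2^{-\lambda}$ for $\Gamma$;*

*(c) for deterministic $g$, $\ \mathbb E\|\int\pi g(\widehat f-\bar f)\,d\Gamma\|_\Pi\lesssim\lambda\|g\|_\Gamma/\sqrt{n'}$.*

*Proof.* Part (a) follows from (4) and Hoeffding's inequality for $\lambda^8$ blocks.

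For (b), let $m=n'/\lambda^8$. Let $\vartheta_j(x)$ be the probability that a block of expected size $m/\lambda^2$ fails to span $x$ within its depth-$j$ cell. Put $\ell(x)=2^{-j}$ for the largest $j\le\lambda$ with $\vartheta_j(x)\le1/2$, and $\ell(x)=1$ if there is none. Lemma A.2 gives
$$\Gamma(\ell>2^{-j})\le2r\,2^{jd}\lambda^2/m\qquad(j\le\lambda).$$
The radius inequality is trivial for $h<2^{-\lambda}$, so $\ell$ is a radius.

A full block is a superposition of $\lambda^2$ such smaller blocks, and adding points preserves spanning. If $\ell(x)<1$, it therefore spans $x$ in a cell of side at most $\ell(x)$, except with probability $2^{-\lambda^2}$. On that cell, $f$ is within $O(\ell^t)$ of a polynomial of degree at most $k$. By (4), the bias given the covariates and flags is $O(\ell^t)$. If $\ell(x)=1$, boundedness suffices.

For (c), write a block's output as $\sum_{j=0}^{2\lambda}f_j$, where $f_j$ is zero unless the chosen cell has depth $j$. For fixed $j$, the measures $\mathbb I_Q\,gf_j\,d\Gamma$ are independent across blocks and depth-$j$ cells $Q$.

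If $j<2\lambda$ and $f_j(x)\ne0$, spanning failed in the child containing $x$. Lemma A.2 gives $\mathbb E\,\Gamma(Q\cap\{f_j\ne0\})\le2^dr/m$. The same bound holds for $j=2\lambda$ because $\Gamma(Q)\le1/n$. By Cauchy–Schwarz,
$$\mathbb E\Big(\int_Q|gf_j|\,d\Gamma\Big)^2\lesssim\frac1m\int_Qg^2\,d\Gamma.$$
Apply Lemma A.1 to the average over blocks and sum over $j$. □

We next record how recursion (5) behaves. Suppose its inputs are independent across $i$, with common means $(\bar y,\bar z)$. Suppose that $1\lesssim\bar z\le1$ and $|\bar y/\bar z|\le M-1$. Define
$$\xi_i=\sum_{l\le i}(1-\bar z)^{i-l}\{y_l-\bar y-\theta_{l-1}(z_l-\bar z)\}. \tag{10}$$
Then $\mathbb E\xi_J=0$. If all inputs are within $O(\lambda^{-3})$ of their means, then $|\xi_i|\lesssim\lambda^{-3}$. Induction shows that no clipping occurs and that
$$\theta_i=\frac{\bar y}{\bar z}\{1-(1-\bar z)^i\}+\xi_i. \tag{11}$$
Since $J=\lambda^2$, the term $(1-\bar z)^J$ is smaller than every power of $1/n$.

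**Lemma A.5.** *We can write $\widehat w_a=w_a+\delta^w+\xi^w$, where w.h.p. $|\xi^w|\lesssim\lambda^{-3}$ and $|\delta^w|\lesssim\ell_e^\alpha$, with $\ell_e$ a radius for $P_X$. For deterministic $g$,*
$$\mathbb E\Big\|\int\pi g\xi^w\,dP_X\Big\|_\Pi\lessapprox\|g\|_{P_X}/\sqrt n.$$

*Proof.* Take $\bar e_a$ and $\ell_e$ from Lemma A.4. On the deterministic set $\{|\bar e_a-e_a|\le c/2\}$, we have $\bar z\in[c/4,1]$ and $\bar y/\bar z=1/\bar e_a\le2/c$. Put $\xi^w=\xi_J$ there. The pointwise claims follow from (11) and Lemma A.4(a,b).

Off that set, put $\xi^w=0$. There $\ell_e^\alpha\gtrsim1$, so boundedness suffices.

For the last claim, apply Lemma A.4(c) to each of the $J$ terms of (10), conditionally on the earlier parts of the fold. □

The next lemma produces the third exponent. Write $\Gamma_a=e_ap_aP_X$ and $\gamma=n^{-\beta/(\beta+d)}$.

**Lemma A.6.** *We can write $\widehat\rho_1=\rho_1+\delta^\rho+\xi^\rho$, where w.h.p. $|\xi^\rho|\lesssim\lambda^{-3}$ and $|\delta^\rho|\lesssim1$. Moreover, for deterministic $g$,*
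$$\mathbb E\int|\delta^\rho|\,d\Gamma_1\lessapprox\gamma,\qquad \mathbb E\Big\|\int\pi g\xi^\rho\,d\Gamma_1\Big\|_\Pi\lessapprox\|g\|_{\Gamma_1}/\sqrt n.$$

*Proof.* **Step 1: accepted candidates.** Fix $x$ and a candidate whose cell has side $h$ in the original coordinates. Let $\vartheta$ be the probability that a block succeeds. Success and the weights depend only on covariates and flags. Thus (4) gives
$$|\mathbb EZ_a-\vartheta p_a(x)|\lesssim\vartheta h^\beta,\qquad a=0,1. \tag{12}$$

We have $|Z_a|\le T\le2r$, so $Z_0$, $Z_1$ and $T$ have variance at most $2r\,\mathbb ET$. By Bernstein's inequality, a group average differs from its mean by more than
$$\lambda^{-3}(v+\mathbb ET) \tag{13}$$
with probability at most $2e^{-c'\lambda^2}$, for a constant $c'>0$.

Call the groups numbered $0$ the *pilot*. Let $\Omega_x$ be the event that all pilot averages of all candidates at $x$ are within (13) of their means. There are polynomially many candidates, so $\Omega_x$ holds w.h.p. On $\Omega_x$, every accepted candidate satisfies
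$$\mathbb ET\le16rv,\qquad \mathbb EZ_1\ge v/32. \tag{14}$$

**Step 2: reference candidates.** Let $j^*\le\lambda$ be the least integer with $2^{-j^*}\le n^{-1/(\beta+d)}$. Put $\mathcal X_+=\{p_1\ge\lambda\gamma\}$. For each cell $Q$ of depth at least $j^*$, rounding a Taylor polynomial gives an admissible $q_Q$ with $|q_Q-p_1|\lesssim\gamma$ on $Q$.

For $x\in Q\cap\mathcal X_+$, choose $v$ with $v/2<p_1(x)\le v$, and call $(Q,q_Q,v)$ the *reference candidate*. Its region depends only on $(Q,v)$ and satisfies
$$Q\cap\{p_1\le v\}\subset G\subset\{p_1\le3v\}.$$
Since $p_0\le p_1$, we get $\mathbb ET\le6rv$. If $\vartheta\ge1/2$, then (12) also gives $\mathbb EZ_1\ge v/8$. Hence on $\Omega_x$ the reference candidate is accepted whenever $\vartheta\ge1/2$.

Let $E_Q$ be the deterministic set of $x\in Q\cap\mathcal X_+$ whose reference candidate has $\vartheta<1/2$. Apply Lemma A.2 to each arm and use $e_a\ge c$. The points of $E_Q$ at level $v$ then have $P_X$-measure at most $4r/(cm_v)$. Therefore
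$$\Gamma_1(E_Q)\le\sum_v\frac{4rv}{cm_v}\lessapprox\frac1n. \tag{15}$$

**Step 3: bias.** Call $x$ *regular* if $x\in\mathcal X_+$, the event $\Omega_x$ holds, and $x\notin E_Q$ for its depth-$j^*$ cell $Q$. Regularity depends only on the pilot. By (15), the expected $\Gamma_1$-measure of the other points is
$$\lessapprox\gamma+2^{j^*d}/n\lesssim\gamma.$$
At those points put $\xi^\rho=0$, so that $|\delta^\rho|\le M+1$.

Now condition on the pilot and let $x$ be regular. The selected cell $\widehat Q(x)$ has depth at least $j^*$. By (14), the inputs to (5) satisfy $\bar z\in[1/(512r),1]$ and $|\bar y/\bar z|\le512r$. By (13), they are w.h.p. within $2\lambda^{-3}$ of their means. Put $\xi^\rho=\xi_J$.

The success probability in (12) is positive and common to both arms. Since $p_1(x)\ge\lambda\gamma$ and $p_0\le p_1$,
$$\Big|\frac{\mathbb EZ_0}{\mathbb EZ_1}-\rho_1(x)\Big|\lesssim\frac{\operatorname{side}(\widehat Q(x))^\beta}{p_1(x)}\le\frac{\gamma}{p_1(x)}. \tag{16}$$
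Together with (11), this proves the pointwise claims. Integrating against $\Gamma_1\le p_1P_X$ proves the bound on $\delta^\rho$.

**Step 4: fluctuation.** Still conditioning on the pilot, let $B_Q$ be the set of regular $x$ with $\widehat Q(x)=Q$. If $Q$ has children, then each $x\in B_Q$ lies in $E_{Q'}$ for its child $Q'$. Otherwise the reference candidate of $Q'$ would have been accepted. By (15), $\Gamma_1(B_Q)\lessapprox1/n$. The same bound is immediate at depth $2\lambda$.

At a fixed depth, the measures $\mathbb I_{B_Q}\,g\xi^\rho\,d\Gamma_1$ are centered and independent, since each uses only observations in $Q$. By Cauchy–Schwarz, their expected squared norms are $\lessapprox n^{-1}\int_{B_Q}g^2\,d\Gamma_1$. Apply Lemma A.1 and sum over depths. □

**Completion of the proof.** Given the training data and $X$, direct calculation shows that $\widehat\psi-\psi$ and $\widehat\phi_a-\phi_a$ have conditional means
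$$\mathcal B=(e_0\widehat w_0-1)(p_0-\widehat p_0),\qquad \mathcal B_a=\widehat\mu_a\mathcal B+e_ap_a(\widehat w_a\widehat\rho_a-w_a\rho_a)(\mu_a-\widehat\mu_a). \tag{17}$$
Define
$$\varepsilon_n^2=\mathbb E\Big[\|\widehat p_0-p_0\|_{P_X}^2+\|\widehat\rho_1-\rho_1\|_{\Gamma_1}^2+\sum_a\big(\|\widehat w_a-w_a\|_{P_X}^2+\|\widehat\mu_a-\mu_a\|_{\Gamma_a}^2\big)\Big].$$
Always $\varepsilon_n\lesssim1$. If $\alpha,\beta,s>0$, Lemmas A.3–A.6 give $\varepsilon_n\lesssim\lambda^{-3}$.

We bound each term of (17) in the norm $\mathbb E\|\int\pi(\cdot)\,dP_X\|_\Pi$. In the last term, write $\mu_a-\widehat\mu_a=g-(\widehat\mu_a-\bar\mu_a)$, where $g=\mu_a-\bar\mu_a$ and $|g|\lesssim\ell_\mu^s$ for a radius $\ell_\mu$ for $\Gamma_a$. Conditionally on the other folds, Lemma A.4(c) bounds the contribution of $\widehat\mu_a-\bar\mu_a$ by $O(\lambda^{3/2}\varepsilon_nn^{-1/2})$.

For the contribution of $g$, use
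$$\widehat w_a\widehat\rho_a-w_a\rho_a=\widehat\rho_a(\delta^w+\xi^w)+w_a(\delta^\rho+\xi^\rho),$$
where the last two terms are absent for $a=0$.

- By Lemma A.3 with $\gamma$ replaced by one, the $\delta^w$ term is $\lesssim\int\ell_e^\alpha\ell_\mu^s\,d\Gamma_a\lessapprox n^{-(\alpha+s)/d}+1/n$.
- The measure $\mathbb E|\delta^\rho(x)|\,\Gamma_1(dx)$ is $\lesssim\Gamma_1$ and has mass $\lessapprox\gamma$. By Lemma A.3, the $\delta^\rho$ term is $\lessapprox\gamma(n\gamma)^{-s/d}+1/n=n^{-(\beta+s)/(\beta+d)}+1/n$.
- By Lemmas A.5 and A.6, applied conditionally on the other folds, the $\xi^w$ and $\xi^\rho$ terms are $\lessapprox n^{-1/2}\|g\|_{\Gamma_a}\lessapprox n^{-1/2-s/d}+1/n$.

The terms $\mathcal B$ and $\widehat\mu_a\mathcal B$ are handled in the same way. Condition on the bounded function $\widehat\mu_a$, replace $(\mu_a,s,\Gamma_a)$ by $(p_0,\beta,e_0P_X)$, and omit the ratio. Altogether, the integrated conditional biases are at most
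$$O(\lambda^{3/2}\varepsilon_nn^{-1/2})+\lambda^{O(1)}\big\{n^{-\kappa}+n^{-1/2-\min(\beta,s)/d}+n^{-1}\big\}. \tag{18}$$

Next consider the evaluation sample. Since $\mathbb E[\psi^2\mid X]\lesssim p_0\le p_a$, formula (3) gives
$$\mathbb E(\widehat\psi-\psi)^2+\mathbb E(\widehat\phi_a-\phi_a)^2\lesssim\varepsilon_n^2.$$
Lemma A.1, applied to point masses conditionally on the training data, yields
$$\mathbb E\|(\mathbb P_{\rm ev}-P)(\widehat\phi_\pi-\phi_\pi)\|_\Pi\lesssim\varepsilon_nn^{-1/2},\qquad \mathbb E\|(\mathbb P_{\rm ev}-P)\phi_\pi\|_\Pi\lesssim n^{-1/2}. \tag{19}$$
The same bounds hold for $\psi$. Because $\bar p\ge c$ and $V\in[0,1]$,
$$|\widehat V(\pi)-V(\pi)|\le\frac2c\big\{|\mathbb P_{\rm ev}\widehat\phi_\pi-\bar pV(\pi)|+|\mathbb P_{\rm ev}\widehat\psi-\bar p|\big\}.$$
Combining this with (18) and (19) proves (i).

Under the conditions of (ii), both (18) and the first bound in (19) are $o(n^{-1/2})$. Linearizing the ratio gives $\|\widehat V-V-\mathbb P_{\rm ev}\nu_\pi\|_\Pi=o_p(n^{-1/2})$. Only $O(n/\lambda)$ observations were reserved, so Lemma A.1 gives
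$$\mathbb E\|(\mathbb P_{\rm ev}-\mathbb P_n)\nu_\pi\|_\Pi\lesssim(n\lambda)^{-1/2}.$$
This proves the expansion.

Finally, boundedness and $\varepsilon_n\to0$ give $\|\widehat\Upsilon(\pi)-\mathbb P_{\rm ev}\nu_\pi^2\|_\Pi=o_p(1)$. The class $\{\nu_\pi^2\}$ is uniformly bounded and has polynomial covering numbers, so the uniform law of large numbers applies. All bounds are uniform over $\mathcal M$. □

### A.3. Proof of Proposition 4.4

The two exponents agree when $\beta=0$, so let $\beta>0$. In the proof of Lemma A.6, replace $\gamma$ by $\lambda^{-2}$ and let $j^*$ be the least integer with $2^{-j^*\beta}\le\lambda^{-2}$. Then $\mathcal X_+$ is the whole space and $2^{j^*d}\lessapprox1$. Steps 1, 2 and 4 and inequality (16) are unchanged.

Put $\ell(x)=1$ if $x\in E_Q$ for its depth-$j^*$ cell. Otherwise put $\ell(x)=2^{-j}$, where $j\in[j^*,\lambda]$ is the largest depth whose cell $Q\ni x$ has $x\notin E_Q$. By (15), $\ell$ is a radius for $\Gamma_1$. By (11), (16) and $p_1\ge c$, we have $|\delta^\rho|\lesssim\ell^\beta$ w.h.p.

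Lemma A.3 preserves the bounds on $\varepsilon_n$. It also shows that the $\delta^\rho$ term is now $\lessapprox n^{-(\beta+s)/d}+1/n$. The rest of the proof is unchanged. □

### A.4. Proof of Theorem 5.2

We use the standard equicontinuity argument, as in Luedtke & Chambaz (2020). Theorem 4.1(ii) and the definition of $\widehat\pi$ give
$$0\le V(\pi^*)-V(\widehat\pi)\le\mathbb P_n(\nu_{\widehat\pi}-\nu_{\pi^*})+o_p(n^{-1/2}). \tag{20}$$
The class $\{\nu_\pi\}$ is centered and Donsker, so the right side is $O_p(n^{-1/2})$. Assumption 5.1 then gives $\int p_0(\widehat\pi-\pi^*)^2\,dP_X=o_p(1)$.

Since $\mathbb E[\phi_a^2\mid X]\lesssim p_0$, we have
$$P(\nu_\pi-\nu_{\pi^*})^2\lesssim\int p_0(\pi-\pi^*)^2\,dP_X+\{V(\pi)-V(\pi^*)\}^2.$$
Asymptotic equicontinuity therefore makes the right side of (20) $o_p(n^{-1/2})$, which proves the regret claim. Applying Theorem 4.1(ii) once more,
$$\widehat V(\widehat\pi)-V(\pi^*)=\mathbb P_n\nu_{\pi^*}+o_p(n^{-1/2}).$$
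The central limit theorem completes the proof. □
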